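# A CONJUGATE GRADIENT BOOSTING ALGORITHM FASTER THAN NESTEROV ACCELERATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Totally corrective boosting minimizes the soft margin over the nonnegative weights of total mass $R$. We give a deterministic conjugate gradient algorithm that reaches accuracy $\varepsilon$ with $\tilde O((R^2/\varepsilon)^{4/9})$ gradients and Hessian-vector products. It stores a constant number of vectors and does linear work between evaluations. The best exponent previously known under these restrictions was the $1/2$ of Nesterov's method. As a consequence, every zero-sum matrix game is solved to accuracy $\delta$ deterministically, in linear memory, at the total cost of $\tilde O(\delta^{-8/9})$ matrix-vector products and vector operations. All bounds are for exact arithmetic.

*Key words and phrases.* boosting, conjugate gradient method, convex programming, matrix games, limited memory.

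## 1. INTRODUCTION

Boosting combines weak classifiers into a strong one, and the best combination solves a convex program on a simplex. Choi, Jeong, Park, Seo and Min [5] proposed to solve this program by a nonlinear conjugate gradient (CG) method. Such a method keeps a few vectors, and each iteration costs about as much as a gradient. Their convergence analysis gives no rate, and their Remark 1 sets aside the case in which a trial step leaves the simplex. It is thus natural to ask whether conjugate gradients have any provable advantage in boosting.

The method to beat is Nesterov's [18]. It has the same storage and cost per iteration, and it reaches accuracy $\varepsilon$ on the simplex of mass $R$ in $\tilde O((R^2/\varepsilon)^{1/2})$ iterations. Here $\tilde O$ hides logarithmic factors. For general smooth convex functions in the $\ell_1$ geometry, the exponent $1/2$ cannot be lowered [7]. For the hard margin, that is, for zero-sum games, the corresponding bound is $\tilde O(1/\delta)$ [17, 18].

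Recent work lowers the number of evaluations by using more storage and computation. Karmarkar, O'Carroll and Sidford solve games with $\tilde O(\delta^{-8/9})$ matrix-vector products in [9] and with $\tilde O(\delta^{-2/3})$ in [10]. The latter matches the lower bound of [12]. Their algorithms maintain a matrix model of growing rank and solve constrained problems with it. Improving the running time, the memory or the parallel depth is left open in [10]. The rates $k^{-3}$ on the $\ell_1$ ball in [14, 19] likewise count only evaluations. They also use the Euclidean smoothness constant, which for the soft margin can grow linearly with the number of weak classifiers.

Randomized algorithms save time in certain regimes. Examples are [4] for dense games and [11] for Euclidean margins, where the running time has an additive term $\delta^{-2}$. In those regimes they can be faster than the method below.

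We show that conjugate gradients lower the exponent from $1/2$ to $4/9$ with a constant number of vectors, linear work per evaluation, and no randomness. In terms of the number $k$ of evaluations, the error decays like $k^{-9/4}$ instead of $k^{-2}$. The bound does not depend on the number of training examples. It also holds for every convex function with bounded second and third partial derivatives. For games it gives $\tilde O(\delta^{-8/9})$ iterations of linear cost. To our knowledge, this is the first deterministic improvement of the running time exponent of [17, 18] that holds for all sizes and sparsity patterns.

Several ingredients are known.

- The outer iteration is an entropic form of the accelerated proximal point method [6], with a step search in the manner of [3, 16].
- From [9] we take the observation that a proximal step of small movement stays in a multiplicative box, where the rescaled matrix has bounded Frobenius norm. Our exponent arises from the same balance as theirs.
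- Stability of the Hessian is used as in [2, 3], and Newton's method with decreasing regularization as in [15].
- The eigenvalue argument for CG is classical [1]. Trace-dependent rates in Euclidean space appear in [13].

The new step reduces each proximal problem, together with its non-negativity constraints, to logarithmically many unconstrained linear systems of small trace. Plain CG solves these without any stored model.

Section 2 formulates the problem. Section 3 presents the algorithm and proves its rate, and Section 4 applies it to soft margins, hard margins and decision stumps.

## 2. MATHEMATICAL FORMULATION OF BOOSTING

Let $\xi_1,\dots,\xi_M$ be examples with labels $\eta_i\in\{\pm1\}$, and let $c_1,\dots,c_N$, $N\ge2$, be weak classifiers with values in $[-1,1]$. Put $A_{ij}=\eta_ic_j(\xi_i)$ and $\operatorname{lse}(s)=\log\sum_ie^{s_i}$. The problem of [5] is to minimize $\operatorname{lse}(-Aw)$ over $w\ge0$ with $w\cdot1=1/T$. Write $R=1/T$, assume $R\ge1$, and let $\Delta=\{x\in\mathbb R^N\mid x\ge0,\ x\cdot1=1\}$. After rescaling, the problem is

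$$\text{minimize } f(x)=\operatorname{lse}(-RAx)\ \text{ subject to } x\in\Delta. \tag{2.1}$$

We write $g=\nabla f$, and $|\cdot|$ for the Euclidean norm. Products, quotients, roots and exponentials of vectors are taken coordinatewise, and a dot denotes the inner product. The analysis uses only the following properties.

*Properties.* The function $f:\mathbb R^N\to\mathbb R$ is convex and $C^2$, and there are known constants $R,G\ge1$ and $S\ge0$ such that:

(P1) $\partial_j^2f(x)\le R^2$ for all $x$ and $j$.

(P2) For all $x,x',v$, with $t=\|x'-x\|_1$,
$$v\cdot\nabla^2f(x')v\le e^{2Rt}\,v\cdot\nabla^2f(x)v+St\|v\|_1^2.$$

(P3) $\|g(x)\|_\infty\le G$ for $x\in\Delta$.

In particular, (P2) holds whenever all third partial derivatives are bounded by $S$ in absolute value.

By convexity and (P1), every entry of the Hessian is at most $R^2$ in absolute value. Hence
$$\|g(x)-g(x')\|_\infty\le R^2\|x-x'\|_1. \tag{2.2}$$
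We also have
$$f(x)\ge f(x')+g(x')\cdot(x-x')+\frac{\|g(x)-g(x')\|_\infty^2}{2R^2}. \tag{2.3}$$
Indeed, $\zeta\mapsto f(\zeta)-g(x')\cdot\zeta$ is minimized at $x'$, and by (P1) a single coordinate step from $x$ lowers it by at least the last term.

**Lemma 1.** *The soft margin (2.1) satisfies (P1)–(P3) with $G=R$ and $S=0$.*

*Proof.* Let $p(x)$ be the probability vector proportional to $e^{-RAx}$. Then $g(x)=-RA^Tp(x)$, which gives (P3). Moreover,
$$v\cdot\nabla^2f(x)v=R^2\min_{c\in\mathbb R}\sum_ip_i(x)\big((Av)_i-c\big)^2.$$
Taking $v=e_j$ and $c=0$ gives (P1). The inequality $p_i(x')\le e^{2R\|x'-x\|_1}p_i(x)$ gives (P2). □

## 3. CONJUGATE GRADIENT METHOD

Let $f$ satisfy (P1)–(P3), and let $0<\varepsilon\le1$. An *evaluation* is one gradient or one Hessian-vector product. Arithmetic operations, comparisons, square roots, exponentials and logarithms are exact and have unit cost. We fix

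$$\Lambda=2+\log N,\qquad \bar a=\frac{3\Lambda}{\varepsilon},\qquad K=\max\{(R^2\bar a)^{1/3},(S\bar a)^{2/7}\},$$
$$\rho=\frac1{150\sqrt K},\qquad \kappa=\frac{\rho^2}{32G},\qquad \nu=\frac\kappa{\bar a},\qquad L=\log\frac{2NRG(1+S)}{\varepsilon}.$$

Note that $K\ge2$ and $R\le K^{3/2}$.

For a nonzero vector $s\ge0$, let $[s]=s/(s\cdot1)$. If $w>0$ and $\|\alpha-\alpha'\|_\infty\le t$, then
$$e^{-2t}\le\frac{[we^{\alpha}]}{[we^{\alpha'}]}\le e^{2t},\qquad \big\|[we^\alpha]-[we^{\alpha'}]\big\|_1\le t. \tag{3.1}$$
The first bound is immediate. For the second, the derivative of $q=[we^\alpha]$ in a direction $\beta$ has $\ell_1$ norm $\sum_jq_j|\beta_j-q\cdot\beta|$. This is at most the standard deviation of $\beta$ under $q$, hence at most $\|\beta\|_\infty$.

For $v,w\in\Delta$ with $w>0$, the inequality $\log r\ge2(1-r^{-1/2})$ gives
$$\operatorname{KL}(v,w):=\sum_jv_j\log\frac{v_j}{w_j}\ge|\sqrt v-\sqrt w|^2. \tag{3.2}$$

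The state of the algorithm is a triple $(a,x,w)$ with $0<a\le\bar a/2$, $x,w\in\Delta$ and $w>0$. The vector $x$ is the current strong classifier. A step size is a number $h\in[0,a/K]$. Every step size satisfies
$$\frac h{a+h}\le\frac1K,\qquad \frac{h^2}{a+h}\le\frac{\bar a}{K^2}\le\frac K{R^2}. \tag{3.3}$$

**Definition 1.** *(Admissible vector) For a step size $h$ and $v\in\mathbb R^N$, put*
$$x_h(v)=\frac{ax+hv}{a+h},\qquad T_h(v)=\big[we^{-hg(x_h(v))}\big].$$
*The vector $v$ is admissible for $h$ if $v\in\Delta$ and $\|T_h(v)-v\|_1\le\nu$.*

Let $\hat v_h$ be the minimizer on $\Delta$ of the strictly convex function
$$\Phi_h(v)=(a+h)f(x_h(v))+\operatorname{KL}(v,w).$$
It is positive, because $t\log t$ has slope $-\infty$ at zero. Its Lagrange condition is $T_h(\hat v_h)=\hat v_h$, so it is admissible.

**Definition 2.** *(Movement) Give pairs of vectors the norm $\|(s,s')\|=(|s|^2+\|s'\|_\infty^2)^{1/2}$, and put*
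$$z_h(v)=\Big(\sqrt{T_h(v)},\ \tfrac{\sqrt{a/2}}{R}\,g(x_h(v))\Big),\qquad z_0=\Big(\sqrt w,\ \tfrac{\sqrt{a/2}}{R}\,g(x)\Big).$$
*The movement of $v$ is $m_h(v)=\|z_h(v)-z_0\|$. The step size $h$ is calm if $m_h(\hat v_h)\le\rho$.*

We first show how to find an admissible vector when $h$ is calm. Fix $h$ and compute
$$y=[we^{-hg(x)}],\qquad w'=\min(w,2y),\qquad v^\circ=w'+(1-w'\cdot1)\,y. \tag{3.4}$$
Let $U=\{u\mid u\cdot\sqrt y=0\}$ be the rescaled tangent space, and let $P=I-\sqrt y\sqrt y^{\,T}$ be the orthogonal projection onto it. We parametrize the hyperplane $v\cdot1=1$ by
$$v(u)=v^\circ+\sqrt y\,u,\qquad u\in U.$$
The Cauchy–Schwarz inequality gives $\|\sqrt y\,u\|_1\le|u|$.

**Lemma 2.** *(Location of the exact step) If $h$ is calm, then $0.98\,y\le\hat v_h\le1.02\,y$, and $\hat v_h=v(\hat u)$ for some $\hat u\in U$ with $|\hat u|\le3\rho$.*

*Proof.* Write $\hat v=\hat v_h$ and $\hat g=g(x_h(\hat v))$. Calmness gives
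$$h\|\hat g-g(x)\|_\infty\le\frac aK\sqrt{\frac2a}\,R\rho\le\sqrt{2K}\,\rho=\frac{\sqrt2}{150}.$$
Since $\hat v=[we^{-h\hat g}]$, the first claim follows from (3.1).

In particular $\hat v\le2y$. Hence, in each coordinate, $\sqrt{w'}$ is at least as close to $\sqrt{\hat v}$ as $\sqrt w$ is. Also $\sqrt{w'}+\sqrt{\hat v}\le3\sqrt y$. Therefore
$$\Big|\frac{\hat v-w'}{\sqrt y}\Big|\le3\,|\sqrt{\hat v}-\sqrt w|\le3\rho.$$
The projection of $(\hat v-w')/\sqrt y$ onto $U$ is $\hat u=(\hat v-v^\circ)/\sqrt y$. □

Lemma 2 allows us to change the entropy away from $y$ and to drop the non-negativity constraints.

**Definition 3.** *(Unconstrained problem) Let $\chi:\mathbb R\to\mathbb R$ be the $C^2$ function that equals $t\log t$ on $[\frac9{10},\frac{10}9]$ and is quadratic on each of the two remaining half-lines. For $\theta\ge1$ and $u\in U$, put*
$$\Psi_\theta(u)=(a+h)f\big(x_h(v(u))\big)-h\,g(x)\cdot v(u)+\sum_jy_j\,\chi\Big(\frac{v_j(u)}{y_j}\Big)+\frac{\theta-1}2|u|^2.$$
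*With $D=\operatorname{diag}(\sqrt y)$, define the following operators on $U$:*
$$H(u)=\frac{h^2}{a+h}\,PD\,\nabla^2f\big(x_h(v(u))\big)\,DP,\qquad H=H(0),\qquad Q_\theta=H+\theta I.$$

Since $\frac9{10}\le\chi''\le\frac{10}9$, the function $\Psi_\theta$ is strongly convex on $U$. Let $u_\theta$ be its minimizer, and write $\|u\|_\theta=(u\cdot Q_\theta u)^{1/2}$. Derivatives of $\Psi_\theta$ are taken within $U$. A gradient of $\Psi_\theta$, or a product with $Q_\theta$, costs one evaluation and $O(N)$ operations.

**Lemma 3.** *We have $\operatorname{tr}H\le K$, and*
$$\tfrac34Q_\theta\preceq\nabla^2\Psi_\theta(u)\preceq\tfrac54Q_\theta\quad\text{whenever } |u|\le15\rho. \tag{3.5}$$
*If $h$ is calm, then $u_1=\hat u$ and $|u_\theta|\le3\rho$ for all $\theta\ge1$.*

*Proof.* By (P1) and (3.3), $\operatorname{tr}H\le(K/R^2)\sum_jy_jR^2=K$.

Let $|u|\le15\rho$. The $\ell_1$ distance $t$ between $x_h(v(u))$ and $x_h(v^\circ)$ is at most $|u|/K\le K^{-3/2}/10$. Hence $2Rt\le1/5$ and $(\bar a/K^2)St\le1/10$. Applying (P2) in both directions gives
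$$e^{-1/5}H-\tfrac1{10}I\preceq H(u)\preceq e^{1/5}H+\tfrac1{10}I.$$
The operator $\nabla^2\Psi_\theta(u)-H(u)$ lies between $(\theta-\frac1{10})I$ and $(\theta+\frac19)I$. Adding these bounds proves (3.5).

Now let $h$ be calm. On $\Delta$ we have
$$\operatorname{KL}(v,w)=\operatorname{KL}(v,y)-h\,g(x)\cdot v+\text{const}.$$
By Lemma 2, $\Psi_1(u)$ and $\Phi_h(v(u))$ therefore differ by a constant near $\hat u$. So $\hat u$ is a local minimizer of the convex function $\Psi_1$, and $u_1=\hat u$. For $\theta>1$,
$$\Psi_1(\hat u)+\frac{\theta-1}2|u_\theta|^2\le\Psi_\theta(u_\theta)\le\Psi_1(\hat u)+\frac{\theta-1}2|\hat u|^2,$$
which gives $|u_\theta|\le|\hat u|\le3\rho$. □

The condition number of $Q_1$ may be of order $K$, so the usual estimate asks for $\sqrt K$ iterations of CG. The trace bound reduces this to $K^{1/3}$.

**Lemma 4.** *(CG with small trace) Let $n\ge1$ be an integer such that at most $n$ eigenvalues of $H$ exceed $2n^2$. Let $d$ be the result of $3n$ iterations of CG on $Q_\theta d^*=b$, started at zero and stopped earlier if the residual vanishes. Then*
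$$\|d-d^*\|_\theta\le\tfrac15\|d^*\|_\theta.$$
*The choice $n=\lceil K^{1/3}\rceil$ is always valid.*

*Proof.* The $k$th CG iterate minimizes $\|d-d^*\|_\theta$ over the $k$th Krylov space [8]. It thus suffices to find a polynomial of degree at most $3n$ that equals $1$ at zero and has absolute value at most $1/5$ on the spectrum of $Q_\theta$.

The endpoints of $[\theta,\theta+2n^2]$ have ratio at most $3n^2$. The Chebyshev polynomial of degree $2n$ for this interval, normalized to equal $1$ at zero, is bounded on it by
$$2\Big(\frac{\sqrt3\,n-1}{\sqrt3\,n+1}\Big)^{2n}\le2e^{-4/\sqrt3}<\frac15.$$
Multiply it by $1-t/\mu$ for each eigenvalue $\mu>\theta+2n^2$ of $Q_\theta$. There are at most $n$ such factors, and each lies in $[0,1]$ on the interval. The product is the required polynomial.

The last claim follows from $\operatorname{tr}H\le K\le n^3$. □

A *cycle at $\theta$* replaces $u$ by $u-d$, where $d$ is given by Lemma 4 with $b=\nabla\Psi_\theta(u)$ and $n=\lceil K^{1/3}\rceil$. On a quadratic with exact line search, the modified Polak–Ribière–Polyak direction used in [5] is the ordinary CG direction. A cycle is thus a run of that iteration on a quadratic model in the space $U$, which has no boundary.

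**Algorithm 1** Trying a step size

> **Input:** the state $(a,x,w)$ and a step size $h$.
> **Output:** a vector admissible for $h$, or failure.
>
> 1. Compute (3.4). Set $u=0$, and let $\theta$ be the least power of two with $\theta\ge K$.
> 2. While $\theta>1$, perform two cycles at $\theta$ and then halve $\theta$.
> 3. Perform $J=\lceil\log_2(2K/\nu)\rceil$ cycles at $\theta=1$.
> 4. Put $v=[\max(v(u),0)]$. Return $v$ if $\|T_h(v)-v\|_1\le\nu$, and report failure otherwise.

**Proposition 1.** *Algorithm 1 performs $O(L)$ cycles. It succeeds whenever $h$ is calm.*

*Proof.* The count is immediate. Let $h$ be calm, and suppose that
$$\|u-u_\theta\|_\theta\le12\rho\sqrt\theta. \tag{3.6}$$
Put $e=u-u_\theta$. Then $|e|\le12\rho$ and $|u_\theta|\le3\rho$, so (3.5) holds on the segment from $u_\theta$ to $u$. Thus $\nabla\Psi_\theta(u)=\bar Qe$ for a symmetric $\bar Q$ with $\frac34Q_\theta\preceq\bar Q\preceq\frac54Q_\theta$. The vector $d^*=Q_\theta^{-1}\bar Qe$ satisfies
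$$\|e-d^*\|_\theta\le\tfrac14\|e\|_\theta,\qquad \|d^*\|_\theta\le\tfrac54\|e\|_\theta.$$
By Lemma 4, $\|e-d\|_\theta\le\frac12\|e\|_\theta$. So under (3.6), a cycle halves the error.

We check that (3.6) holds when each value of $\theta$ is first used. Initially $u=0$ and $H\preceq KI\preceq\theta I$, so the error is at most $3\rho\sqrt{2\theta}$.

After the two cycles at $\theta$, the error is at most $3\rho\sqrt\theta$. Put $\theta'=\theta/2$ and $e'=u_\theta-u_{\theta'}$. Since $\nabla\Psi_{\theta'}(u_\theta)=-\theta'u_\theta$, (3.5) gives
$$\tfrac34\|e'\|_{\theta'}^2\le-\theta'u_\theta\cdot e'\le3\rho\sqrt{\theta'}\,\|e'\|_{\theta'}.$$
As $Q_{\theta'}\preceq Q_\theta$, we obtain
$$\|u-u_{\theta'}\|_{\theta'}\le(3\sqrt2+4)\rho\sqrt{\theta'}\le12\rho\sqrt{\theta'}.$$

After step 3, therefore, $\|v(u)-\hat v_h\|_1\le|u-\hat u|\le12\rho\,2^{-J}$. Taking the positive part does not increase this $\ell_1$ distance, and normalizing at most doubles it. Hence $\|v-\hat v_h\|_1\le2^{-J}$.

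By (2.2), (3.1) and (3.3), the map $T_h$ is $K$-Lipschitz in $\ell_1$. It fixes $\hat v_h$, so $\|T_h(v)-v\|_1\le(K+1)2^{-J}\le\nu$. □

The main algorithm does not need to know which step sizes are calm.

**Algorithm 2** Accelerated conjugate gradient method on the simplex

> **Input:** $R$, $G$, $S$ and $\varepsilon$. Set $a=a_0=1/(2G)$ and $x=w=(1/N,\dots,1/N)$.
> **Output:** $x$.
>
> 1. Run Algorithm 1 with $h=a/K$. If it returns a vector $v$, go to step 3. This is a *full step*.
> 2. Otherwise set $h=0$, $v=w$ and $h'=a/K$. While $h'-h>\kappa$, run Algorithm 1 at $(h+h')/2$. On success, replace $h$ by this midpoint and $v$ by the returned vector. On failure, replace $h'$ by the midpoint. This is a *short step*.
> 3. Replace $(a,x,w)$ by $(a+h,\ x_h(v),\ T_h(v))$.
> 4. Stop if $a-a_0\ge\Lambda/\varepsilon$. Otherwise go to step 1.

The vector $v$ in step 3 is always admissible for $h$, since $w$ is admissible for $0$. At the start of each iteration $a<\frac12+\Lambda/\varepsilon\le\bar a/2$, as we assumed. In particular, $a$ never exceeds $\bar a$.

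Let $h_t$ and $m_t$ be the step size and the movement in iteration $t$, and let $x_t$ be the resulting point. Define the affine minorants
$$\ell_t(\zeta)=f(x_t)+g(x_t)\cdot(\zeta-x_t)\le f(\zeta).$$

**Lemma 5.** *(Total movement) After $k$ iterations, for every $\zeta\in\Delta$,*
$$\sum_{t=1}^kh_t\big(f(x_k)-\ell_t(\zeta)\big)+\sum_{t=1}^km_t^2\le\Lambda. \tag{3.7}$$

*Proof.* Consider iteration $t$. Write $(a^+,x^+,w^+)$ for the new state, and $g^+=g(x^+)$. From (2.3) and $a(x-x^+)=h(x^+-v)$,
$$a^+f(x^+)-af(x)\le h\,\ell_t(v)-\frac a{2R^2}\|g^+-g(x)\|_\infty^2.$$
From $w^+=[we^{-hg^+}]$,
$$\operatorname{KL}(\zeta,w^+)-\operatorname{KL}(\zeta,w)=h\,g^+\cdot(\zeta-w^+)-\operatorname{KL}(w^+,w).$$
Add these relations and use (3.2). The quantity $af(x)+\operatorname{KL}(\zeta,w)$ increases by at most
$$h\,\ell_t(\zeta)+h\,g^+\cdot(v-w^+)-m_t^2\le h\,\ell_t(\zeta)+hG\nu-m_t^2.$$

Now sum over $t$. The initial divergence is at most $\log N$, the final one is nonnegative, and $\sum_th_tG\nu\le G\kappa\le1$. The left side of (3.7) is therefore at most
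$$\log N+1+a_0\big(f(x_0)-f(x_k)\big).$$
By (P3), the last term is at most $2Ga_0=1$. □

**Lemma 6.** *(Progress of the line search) Every short step has movement at least $\rho/2$.*

*Proof.* At the end of step 2, the vector $v$ is admissible for $h$, Algorithm 1 has failed at $h'$, and $0\le h'-h\le\kappa$. Put $\hat v=\hat v_{h'}$. By Proposition 1, $m_{h'}(\hat v)>\rho$. By the triangle inequality, it suffices to show that $\|z_h(v)-z_{h'}(\hat v)\|\le\rho/2$.

Write $x^+=x_h(v)$, $w^+=T_h(v)$, $\hat x=x_{h'}(\hat v)$, $g^+=g(x^+)$ and $\hat g=g(\hat x)$. Since $w^+=[we^{-hg^+}]$ and $\hat v=[we^{-h'\hat g}]$, (3.2) gives
$$
\begin{aligned}
|\sqrt{w^+}-\sqrt{\hat v}|^2&\le\operatorname{KL}(w^+,\hat v)+\operatorname{KL}(\hat v,w^+)\\
&=(h'\hat g-hg^+)\cdot(w^+-\hat v)\\
&\le-h(g^+-\hat g)\cdot(v-\hat v)+2Gh\nu+2G\kappa.
\end{aligned}
$$

Next, $(a+h)(x^+-\hat x)=h(v-\hat v)+(h'-h)(\hat x-\hat v)$. Using (2.3) in both directions,
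$$
\begin{aligned}
\frac a{2R^2}\|g^+-\hat g\|_\infty^2&\le(a+h)(g^+-\hat g)\cdot(x^+-\hat x)\\
&\le h(g^+-\hat g)\cdot(v-\hat v)+4G\kappa.
\end{aligned}
$$

The inner products cancel when the two estimates are added. Since $h\nu\le\kappa$, we obtain $\|z_h(v)-z_{h'}(\hat v)\|^2\le8G\kappa=\rho^2/4$. □

**Theorem 1.** *Let $f$ satisfy (P1)–(P3), and let $0<\varepsilon\le1$. Algorithm 2 stops after*
$$O(K^{4/3}L^3)=O\Big(\Big[\Big(\frac{R^2}\varepsilon\Big)^{4/9}+\Big(\frac S\varepsilon\Big)^{8/21}\Big]L^4\Big)$$
*evaluations. It stores $O(1)$ scalars and vectors of length $N$, and performs $O(N)$ further operations per evaluation. With $\bar\ell=\sum_th_t\ell_t/\sum_th_t$, its output $x\in\Delta$ satisfies*
$$f(x)-\min_\Delta f\le f(x)-\min_\Delta\bar\ell\le\varepsilon. \tag{3.8}$$

*Proof.* Each full step multiplies $a$ by $1+1/K$, and $a$ stays in $[a_0,\bar a]$. So there are at most $2K\log(2G\bar a)=O(KL)$ full steps.

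Let $\zeta$ in (3.7) be a minimizer of $f$ on $\Delta$. The first sum is then nonnegative, so $\sum_tm_t^2\le\Lambda$. By Lemma 6, there are at most $4\Lambda/\rho^2=O(KL)$ short steps.

The algorithm thus stops after $O(KL)$ iterations. At that time $\sum_th_t\ge\Lambda/\varepsilon$, and (3.7) gives (3.8).

Each iteration calls Algorithm 1 at most $2+\log_2(\bar a/\kappa)=O(L)$ times. Each call has $O(L)$ cycles, and each cycle uses $O(K^{1/3})$ evaluations. The product of the four counts is $O(K^{4/3}L^3)$.

The only stored vectors are the state, the last admissible vector, the vectors in (3.4), the current $u$, the vectors of the CG recurrence, and a constant number of temporaries. Between two evaluations there are $O(1)$ inner products and coordinatewise operations. □

**Remark 1.** *The bound (3.8) uses only admissibility, which the algorithm checks directly. If a cycle used a solver that needs $O(\sqrt K)$ iterations, such as the Chebyshev method, the count would be $\tilde O(K^{3/2})$. For $S=0$ this is Nesterov's bound. The whole gain therefore comes from the ability of CG to remove large eigenvalues. Rounding errors can delay this effect, and we make no claim about bit complexity.*

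## 4. APPLICATIONS TO BOOSTING

We now derive running times from Theorem 1. No numerical experiments are reported. Let $W\ge M+N$ bound the cost of multiplying a vector by $A$ or by $A^T$. For an explicit matrix, one may take $W=O(\operatorname{nnz}(A)+M+N)$. Memory means working memory, apart from the read-only input.

### 4.1. Soft margin.

**Corollary 1.** *For $0<\varepsilon\le1$, problem (2.1) is solved deterministically to accuracy $\varepsilon$ in time*
$$O\big(W\,(R^2/\varepsilon)^{4/9}\log^4(NR/\varepsilon)\big)$$
*and memory $O(M+N)$. If the rows of $A$ are read as a stream, then $O\big((R^2/\varepsilon)^{4/9}\log^4(NR/\varepsilon)\big)$ passes and memory $O(N)$ suffice.*

*Proof.* Apply Lemma 1 and Theorem 1. With $p=p(x)$,
$$g(x)=-RA^Tp,\qquad \nabla^2f(x)v=R^2A^T\big(\operatorname{diag}(p)-pp^T\big)Av.$$
So an evaluation costs $O(W)$.

For the streaming claim, let $A_i$ be the $i$th row and $q_i=e^{-RA_i\cdot x}$. Both expressions are determined by the sums $\sum_iq_i$, $\sum_iq_iA_i$ and $\sum_iq_i(A_i\cdot v)A_i$, which can be accumulated in one pass. □

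The same bounds hold for the logistic loss $\frac1M\sum_i\phi(R(Ax)_i)$, where $\phi(t)=\log(1+e^{-t})$. Indeed, $|\phi'|\le1$, $\phi''\le1$ and $|\phi'''|\le\phi''$ give (P1)–(P3) with $G=R$ and $S=0$.

### 4.2. Hard margin and matrix games.

Maximizing the least margin $\min_i(Ax)_i$ over $\Delta$ is the general zero-sum game. The certificate $\bar\ell$ in (3.8) supplies a strategy for the second player.

**Corollary 2.** *Let $0<\delta\le1$. Each of the following problems is solved deterministically in time $\tilde O(W\delta^{-8/9})$ and memory $O(M+N)$, with access to $A$ only through matrix-vector products.*

*(a) Given $A\in[-1,1]^{M\times N}$, find probability vectors $x$ and $\bar p$ with*
$$\max_j(A^T\bar p)_j-\min_i(Ax)_i\le\delta.$$

*(b) Given $A$ with columns of Euclidean norm at most one, find $x\in\Delta$ and $s$ with $|s|\le1$ and*
$$|Ax|-\min_j(A^Ts)_j\le\delta.$$
*In particular, $s$ separates the columns from the origin with a margin within $\delta$ of the best possible.*

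*Proof.* (a) Apply Theorem 1 to (2.1) with $\varepsilon=1$ and $R=(1+\log M)/\delta$. Let $p_t=p(x_t)$, and maintain the average $\bar p=\sum_th_tp_t/\sum_th_t$. We have
$$\ell_t(\zeta)=-p_t\cdot\log p_t-Rp_t\cdot A\zeta.$$
Hence $\min_\Delta\bar\ell\le\log M-R\max_j(A^T\bar p)_j$. Also $f(x)\ge-R\min_i(Ax)_i$. By (3.8), the gap is at most $(1+\log M)/R=\delta$.

(b) The function $f(x)=\frac12|Ax|^2$ satisfies (P1)–(P3) with $R=G=1$ and $S=0$. Apply Theorem 1 with $\varepsilon=\delta^2/2$. Let $s_t=Ax_t$, and maintain their average $\bar s$ with weights $h_t$. Since $\ell_t(\zeta)=s_t\cdot A\zeta-\frac12|s_t|^2$, (3.8) and convexity give
$$\tfrac12|Ax|^2-\tfrac12\delta^2\le\min_j(A^T\bar s)_j-\tfrac12|\bar s|^2.$$
Put $s=\bar s/|\bar s|$ if $\min_j(A^T\bar s)_j>0$, and $s=0$ otherwise. Let $\mu=\min_j(A^Ts)_j\ge0$. The right side is at most $\mu|\bar s|-\frac12|\bar s|^2\le\frac12\mu^2$. Thus $|Ax|\le\mu+\delta$. □

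For an explicit matrix, each product and each vector operation has logarithmic parallel depth. Both algorithms therefore also have depth $\tilde O(\delta^{-8/9})$.

### 4.3. Decision stumps.

Suppose that each example has $q$ real features, as in the sports data of [5]. Let the weak classifiers be the distinct decision stumps. A stump takes one sign when a chosen feature exceeds a threshold, and the opposite sign otherwise. Then $N=O(Mq)$, and $A$ is dense. After the features are sorted, however, prefix sums give $W=O(Mq)$. The nesting of the thresholds also shortens the cycles.

**Corollary 3.** *For decision stumps on $q$ features, problem (2.1) is solved deterministically to accuracy $\varepsilon\le1$ in time $\tilde O\big(Mq^{5/4}(R^2/\varepsilon)^{5/12}\big)$ and memory $O(Mq)$.*

*Proof.* We show that Lemma 4 applies with some $n=O((Kq)^{1/4})$. If $K\le q^3$, the choice $\lceil K^{1/3}\rceil$ already has this size. Otherwise put $r=\lceil(K/q^3)^{1/4}\rceil$ and $n=2rq$.

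Let $p=p(x_h(v^\circ))$ and $C=\operatorname{diag}(\sqrt p)\,AD$. By (3.3), $H\preceq K\,PC^TCP$.

Divide $[0,1]$ into $r$ equal intervals. For each feature, group its stumps by the interval that contains the $p$-mass of the examples at or below the threshold. Choose one representative from each nonempty group. Up to sign, each column of $A$ agrees with its representative outside a set of $p$-mass at most $1/r$.

It follows that $C=C_0+E$, where $\operatorname{rank}C_0\le rq$ and $\|E\|_F^2\le4/r$. The $(n+1)$st largest eigenvalue of $H$, if there is one, is then at most
$$K\sigma_{rq+1}(E)^2\le\frac{4K}{r^2q}\le n^2.$$
With this $n$ in every cycle, the proof of Theorem 1 gives $O(K^{5/4}q^{1/4}L^3)$ evaluations, each of cost $O(Mq)$. □

## 5. CONCLUSION

Conjugate gradients have a worst-case advantage in the boosting problem of [5]. With a constant number of vectors and linear work per evaluation, they reduce the soft margin error at the rate $k^{-9/4}$, up to logarithms, where accelerated gradient methods guarantee $k^{-2}$. The same algorithm solves zero-sum games and maximum-margin problems deterministically in time $\tilde O(W\delta^{-8/9})$ and linear memory.

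We have not shown that these exponents are optimal. For games, the best exponent attainable by a deterministic method with these resources lies between the $2/3$ of [12] and $8/9$. Determining it, and deciding how much of the gain survives in fixed precision, are left open.
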